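\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Sel}{\mathcal{S}_\lambda}
\newcommand{\sx}{\sigma_{\hat\gamma_j}}
\newcommand{\sy}{\sigma_{\hat\Gamma_j}}
\newcommand{\bh}{\hat\beta_{\mathrm{BRIVW}}}
\newcommand{\Vh}{\widehat V_{\mathrm{BRIVW}}}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}

\title{\bf Asymptotic normality without post-selection variance analysis: a short proof for the bivariate rerandomized inverse variance weighted estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bivariate rerandomized inverse variance weighted (BRIVW) estimator of Liu et al.\ (2026) corrects two-sample Mendelian randomization for instrument selection when the exposure and outcome association estimates are correlated.
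The existing proof of its asymptotic normality relies on a lower bound for the variance of each Rao--Blackwellized estimate, obtained by different arguments for fixed and diverging selection thresholds.
We give a short proof that needs no such bound.
We control the Lyapunov ratio through fourth moments, for which the assumed instrument strength already suffices.
The moments come from Jensen's inequality, because the correction terms are conditional expectations of two polynomials in one normal variable.
One argument covers every sequence of thresholds and includes balanced pleiotropy.
An example shows that the third-moment condition on the pleiotropic effects has to be read on the scale of the standard errors.
\end{abstract}
\noindent{\it Keywords:} inverse variance weighting, Lyapunov condition, Mendelian randomization, weak instruments, winner's curse

\section{Introduction}

Mendelian randomization (MR) estimates the effect of an exposure on an outcome by treating single nucleotide polymorphisms (SNPs) as instrumental variables (IVs) (Smith and Ebrahim 2003).
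Analyses of summary data meet three difficulties.
The IVs are individually weak, they are selected with the data later used for estimation, and the exposure and outcome studies may share participants or population structure.

The debiased inverse variance weighted estimator of Ye, Shao, and Kang (2021) deals with the first difficulty.
Without selection, its main requirement is that the average IV strength times the square root of the number of IVs diverge.
This condition has a counterpart in econometrics (Chao and Swanson 2005), and Tse (2026) compares it with the conditions for other estimators.
Ma, Wang, and Wu (2023) handled the second difficulty by randomizing the selection and then Rao--Blackwellizing, which gives the rerandomized IVW (RIVW) estimator.
Its theory assumes a diverging selection threshold, as does that of its Egger version (Su et al.\ 2025).

Liu et al.\ (2026) addressed all three difficulties with the bivariate RIVW (BRIVW) estimator.
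Their Theorem~1 gives consistency and asymptotic normality under the square-root strength condition, and theirs is the only proof of it that we know.
That proof computes post-selection variances and covariances, bounds the errors in estimating them, and finds the exact order of the variance of the estimating function.
The delicate step is to show that Rao--Blackwellization cannot make a variance too small.
For a fixed threshold, this uses the post-selection density and a Cram\'er--Rao type argument (their Lemma~A.4).
The resulting constant vanishes as the threshold grows, so diverging thresholds are covered by a separate result, Lemma~S.11 of Ma, Wang, and Wu (2023).

In this article we show that this step can be omitted.
Once the Lyapunov ratio is bounded through fourth moments, the only lower bound needed on a Rao--Blackwellized estimate is that its second moment is at least its squared mean.
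We also keep each squared estimation error together with its variance correction.
Their difference is a single conditional expectation, so the post-selection variances and covariances, and the errors in estimating them, never have to be studied.

Several ingredients are taken from earlier work.
Splitting a randomized normal observation into two independent parts underlies RIVW and is familiar in selective inference (Tian and Taylor 2018; Rasines and Young 2023).
Liu et al.\ (2026, Web Appendices~B.2 and~C) already combine this splitting with Jensen's inequality, regress the outcome error on the exposure error, and treat the sum of squared residuals by truncation.
Fourth-moment conditions are also standard in many-instrument limit theory (Chao et al.\ 2012).
Our contribution is the observation that here they make the variance analysis unnecessary.
Apart from elementary probability, the only result we quote without proof is Lyapunov's central limit theorem.

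Section~2 sets out the model, and Section~3 recalls the estimator.
Section~4 states a representation lemma and the theorem, and explains the key step.
Section~5 contains closing remarks.
Appendices~A and~B give the complete proof, and Appendix~C gives the example on third moments.

\section{Notation and Assumptions}

There are $p$ candidate SNPs.
SNP $j$ has effect $\gamma_j$ on the exposure and effect $\beta\gamma_j+\alpha_j$ on the outcome, where $\beta$ is the fixed causal effect and $\alpha_j$ is a pleiotropic effect.
We observe estimates $\hat\gamma_j$ and $\hat\Gamma_j$ of these two effects, with known standard errors $\sx$ and $\sy$.
The $\gamma_j$ are treated as constants; if they are random, we condition on them throughout.
We keep the assumptions of Liu et al.\ (2026) and their numbering.

\begin{assumption}
The number of SNPs $p$ tends to infinity, and the two study sizes diverge at a common rate.
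\end{assumption}

\begin{assumption}
Given $\alpha_1,\ldots,\alpha_p$, the pairs $(\hat\gamma_j,\hat\Gamma_j)$ are mutually independent and bivariate normal, with means $(\gamma_j,\beta\gamma_j+\alpha_j)$, standard deviations $(\sx,\sy)$, and a known, fixed correlation $\rho\in(-1,1)$.
For some $v\to0$, all ratios $\sx/v$ and $\sy/v$ lie in a fixed compact subset of $(0,\infty)$.
\end{assumption}

\begin{assumption}
The $\alpha_j$ are mutually independent and independent of the $\gamma_j$.
They have mean $0$, variance $\tau_\alpha^2=O(v^2)$, and bounded third moments in the sense that $\max_j\E|\alpha_j/v|^3=O(1)$.
\end{assumption}

\noindent\textbf{Remark.}
Liu et al.\ (2026) ask for a bounded third moment without naming a scale.
We have written out the scale required by the third-moment estimate in their Web Appendix~C.1.
It holds, for example, if the standardized effects $\alpha_j/\tau_\alpha$ have bounded absolute third moments.
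If only the unscaled moment $\E|\alpha_j|^3$ is bounded, asymptotic normality can fail (Appendix~C).
Consistency uses no third moment.

\section{Overview of the BRIVW Estimator}

Let $x_j=\hat\gamma_j/\sx$, and draw $Z_j\sim N(0,\eta^2)$ independently of one another and of everything else.
The selected set is
\[
\Sel=\{j:|x_j+Z_j|>\lambda\}.
\]
The prespecified threshold $\lambda\ge0$ may depend on $p$ in any way, and $\eta$ is bounded away from zero.
With $\phi$ and $\Phi$ the standard normal density and distribution function, put $A_{j,\pm}=(-x_j\pm\lambda)/\eta$ and
\[
h_j=\frac{\phi(A_{j,+})-\phi(A_{j,-})}{1-\Phi(A_{j,+})+\Phi(A_{j,-})},\qquad
k_j=\frac{A_{j,+}\phi(A_{j,+})-A_{j,-}\phi(A_{j,-})}{1-\Phi(A_{j,+})+\Phi(A_{j,-})}.
\]
The Rao--Blackwellized estimates and the variance correction factor are
\[
\hat\gamma_{j,\mathrm{RB}}=\hat\gamma_j-\frac{\sx h_j}{\eta},\qquad
\hat\Gamma_{j,\mathrm{RB}}=\hat\Gamma_j-\frac{\rho\sy h_j}{\eta},\qquad
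c_j=1-\frac{k_j-h_j^2}{\eta^2}.
\]
Each selected SNP contributes the two terms
\[
N_j=\frac{\hat\Gamma_{j,\mathrm{RB}}\hat\gamma_{j,\mathrm{RB}}-\rho\sx\sy c_j}{\sy^2},\qquad
D_j=\frac{\hat\gamma_{j,\mathrm{RB}}^2-\sx^2c_j}{\sy^2}.
\]
From now on, sums and maxima run over $j\in\Sel$.
The estimator of Liu et al.\ (2026) and its estimated variance are
\[
\bh=\frac{\sum N_j}{\sum D_j},\qquad
\Vh=\frac{\sum(N_j-\bh D_j)^2}{(\sum D_j)^2}.
\]
Writing $U_j=N_j-\beta D_j$, we have $\bh-\beta=\sum U_j/\sum D_j$.

\section{Methods}

\subsection{The corrections as conditional expectations}

Set $\mu_j=\gamma_j/\sx$, $a_j=\sx/\sy$, and $\omega^2=1+\eta^{-2}$.
We express the estimator through three variables:
\[
e_j=x_j-\mu_j-\frac{h_j}{\eta},\qquad
f_j=e_j^2-c_j,\qquad
\xi_j=\frac{\hat\Gamma_j-\beta\gamma_j}{\sy}-\rho(x_j-\mu_j).
\]
Here $e_j$ is the standardized error of $\hat\gamma_{j,\mathrm{RB}}$, and $f_j$ is its corrected square.
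The variable $\xi_j$ collects the pleiotropic effect and the part of the outcome error that the exposure error does not explain.

Below, $\E$ and $\Var$ are conditional on $\Sel$.
The letter $C$ denotes constants that depend only on $\beta$, $\rho$, the lower bound on $\eta$, and the bounds in Assumptions~2--3.
In particular, they do not depend on $\lambda$ or on the selected set.

\begin{lemma}\label{lem:rep}
Under Assumptions~2--3, the following hold conditionally on $\Sel$, for $j\in\Sel$.
\begin{enumerate}[(i)]
\item The pairs $(e_j,f_j)$ and the variables $\xi_j$ are all mutually independent. Moreover, $\E\xi_j=0$, $1-\rho^2\le\E\xi_j^2\le C$, and $\E|\xi_j|^3\le C$.
\item There is a variable $M_j\sim N(0,\omega^2)$ such that
\[
e_j=\E(M_j\mid x_j),\qquad f_j=\E(M_j^2-\omega^2\mid x_j).
\]
Consequently, $\E e_j=\E f_j=0$ and $\E e_j^4+\E f_j^4\le C$.
\item We have $D_j=a_j^2(\mu_j^2+2\mu_je_j+f_j)$ and $U_j=L_j\xi_j+Q_j$, where
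\[
L_j=a_j(\mu_j+e_j),\qquad Q_j=a_j(\rho-\beta a_j)(\mu_je_j+f_j).
\]
\end{enumerate}
\end{lemma}

\noindent
Appendix~A proves the lemma.
The rest of the proof uses no other property of the selection rule.

\subsection{Asymptotic properties of the BRIVW estimator}

Let $p_\lambda=|\Sel|$, and let $\kappa_\lambda=p_\lambda^{-1}\sum\mu_j^2$ be the average strength of the selected IVs, taken to be zero if none is selected.
For normality, no single IV may carry a fixed share of the total strength.

\begin{assumption}
$\max\gamma_j^2\big/\sum\gamma_j^2\pto0$.
\end{assumption}

\begin{theorem}[Liu et al.\ 2026]\label{thm:main}
Let Assumptions~1--3 hold, and let $\kappa_\lambda\sqrt{p_\lambda}\pto\infty$.
Then, conditionally on $\Sel$,
\[
\bh\pto\beta.
\]
Under Assumption~4 as well, and again conditionally on $\Sel$,
\[
\Vh^{-1/2}(\bh-\beta)\dto N(0,1).
\]
\end{theorem}

\noindent
The proof is in Appendix~B.
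Conditional convergence means that the relevant probabilities given $\Sel$ converge in probability; the unconditional statements follow by bounded convergence.
The original statement also assumes $p_\lambda\pto\infty$, which we do not need as a separate hypothesis.

To see the key step, write $K=\sum\mu_j^2=\kappa_\lambda p_\lambda$.
The strength condition says that $p_\lambda/K^2\pto0$.
Since $\E L_j^2\ge(\E L_j)^2=a_j^2\mu_j^2$, the variance of $\sum U_j$ is at least a constant times $K$.
If this is combined with the estimate $\E|U_j|^3\le C(1+|\mu_j|^3)$ of the original proof, the bound on the Lyapunov ratio contains the term $p_\lambda/K^{3/2}$, which may diverge.
That route therefore needs the harder variance bound of order $K+p_\lambda$.
With fourth moments the corresponding term is $p_\lambda/K^2$, which vanishes by hypothesis.
Although $\xi_j$ may have no fourth moment, it factors out by independence, and the Cauchy--Schwarz inequality then leads from third to fourth moments of $(L_j,Q_j)$.

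\section{Discussion}

The limit theory of the BRIVW estimator needs only two facts about its correction terms $e_j$ and $f_j$: they are centered after selection, and their fourth moments are bounded.
Both facts pass from a random variable to its conditional expectation, so the threshold plays no role.
A lower bound on the variance does not pass in this way, which explains why avoiding it shortens the proof.

The argument also gives the rate $\bh-\beta=O_p\{\sqrt{\kappa_\lambda+1}/(\kappa_\lambda\sqrt{p_\lambda})\}$.
When $\kappa_\lambda\to0$, it does not give the matching lower bound on the asymptotic variance.
Liu et al.\ (2026) obtain that bound as an intermediate result, and it is not part of their theorem.
Like them, we take the standard errors and $\rho$ as known, so the effect of estimating these quantities remains outside the analysis.

\section*{References}
\begingroup
\small
\setlength{\parindent}{-1.5em}
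\setlength{\leftskip}{1.5em}
\setlength{\parskip}{3pt}

\noindent\hspace*{-1.5em}Billingsley, P. (1995). \emph{Probability and Measure}, 3rd ed. New York: Wiley.

Chao, J. C., and Swanson, N. R. (2005). Consistent estimation with a large number of weak instruments. \emph{Econometrica} 73, 1673--1692.

Chao, J. C., Swanson, N. R., Hausman, J. A., Newey, W. K., and Woutersen, T. (2012). Asymptotic distribution of JIVE in a heteroskedastic IV regression with many instruments. \emph{Econometric Theory} 28, 42--86.

Liu, X., Su, Y., Zeng, C., Ma, Y., Xu, S., Yin, P., and Wang, P. (2026). Simultaneously accounting for the winner's curse and sample structure in Mendelian randomization: bivariate rerandomized inverse variance weighted estimator. arXiv:2603.06078.

Ma, X., Wang, J., and Wu, C. (2023). Breaking the winner's curse in Mendelian randomization: Rerandomized inverse variance weighted estimator. \emph{The Annals of Statistics} 51, 211--232.

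Rasines, D. G., and Young, G. A. (2023). Splitting strategies for post-selection inference. \emph{Biometrika} 110, 597--614.

Smith, G. D., and Ebrahim, S. (2003). `Mendelian randomization': Can genetic epidemiology contribute to understanding environmental determinants of disease? \emph{International Journal of Epidemiology} 32, 1--22.

Su, Y., Ma, Y., Yin, P., and Wang, P. (2025). Rerandomized Egger estimator in two-sample summary-data Mendelian randomization. arXiv:2507.09634, revised 2026.

Tian, X., and Taylor, J. (2018). Selective inference with a randomized response. \emph{The Annals of Statistics} 46, 679--710.

Tse, J. (2026). Comparing two-sample IV estimators under weak instruments. arXiv:2611.19690.

Ye, T., Shao, J., and Kang, H. (2021). Debiased inverse-variance weighted estimator in two-sample summary-data Mendelian randomization. \emph{The Annals of Statistics} 49, 2079--2100.

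\endgroup

\section*{Appendix A.\quad Proof of Lemma~\ref{lem:rep}}

(i) By Assumption~2, before selection $\xi_j=\alpha_j/\sy+\varepsilon_j$ with $\varepsilon_j\sim N(0,1-\rho^2)$, and all the variables $x_j,Z_j,\varepsilon_j,\alpha_j$, $1\le j\le p$, are mutually independent.
Fixing the value of $\Sel$ imposes one separate restriction on each sum $x_j+Z_j$.
Hence the pairs $(x_j,Z_j)$ and the variables $\xi_j$ remain mutually independent, and each $\xi_j$ keeps its distribution.
The pair $(e_j,f_j)$ is a function of $x_j$, and the moment claims follow from Assumption~3.

\medskip\noindent
(ii) Let $M_j=x_j-\mu_j-Z_j/\eta^2$.
Before selection, $M_j\sim N(0,\omega^2)$ is jointly normal with $x_j+Z_j$ and uncorrelated with it.
It is therefore independent of $\Sel$ and keeps its distribution.

Given $x_j$ and $j\in\Sel$, the variable $Z_j/\eta$ is a standard normal variable restricted to the complement of $[A_{j,-},A_{j,+}]$.
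The functions $z\phi(z)$ and $(z^2-1)\phi(z)$ have antiderivatives $-\phi(z)$ and $-z\phi(z)$, so its first two moments are $h_j$ and $1+k_j$.
Thus
\[
\E(M_j\mid x_j)=e_j,\qquad
\Var(M_j\mid x_j)=\frac{1+k_j-h_j^2}{\eta^2}=\omega^2-c_j,
\]
and $\E(M_j^2-\omega^2\mid x_j)=e_j^2-c_j=f_j$.
It follows that $e_j$ and $f_j$ are centered.
By Jensen's inequality, $\E e_j^4+\E f_j^4\le\E M_j^4+\E(M_j^2-\omega^2)^4\le C$.

\medskip\noindent
(iii) By definition, $\hat\gamma_{j,\mathrm{RB}}/\sx=\mu_j+e_j$ and $\hat\Gamma_{j,\mathrm{RB}}/\sy=\beta a_j\mu_j+\rho e_j+\xi_j$.
Substituting these and $c_j=e_j^2-f_j$ gives the formula for $D_j$ and
\[
N_j=a_j\bigl\{\beta a_j(\mu_j^2+\mu_je_j)+\rho(\mu_je_j+f_j)+(\mu_j+e_j)\xi_j\bigr\}.
\]
Subtracting $\beta D_j$ gives the formula for $U_j$. \qed

\section*{Appendix B.\quad Proof of Theorem~\ref{thm:main}}

Recall that $K=\sum\mu_j^2$.
By hypothesis, there are constants $\epsilon_p\to0$ such that, with probability tending to one, $\Sel$ is nonempty and $p_\lambda/K^2\le\epsilon_p$.
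Under Assumption~4 we may also require $\max\mu_j^2/K\le\epsilon_p$, because the $\sx$ are of a common order.
By choosing a least favorable such set for each $p$, it suffices to prove the conclusions conditionally on an arbitrary deterministic sequence of such sets.

Fix such a sequence.
Then $K\to\infty$, since $p_\lambda\ge1$.
Put $d=\sum a_j^2\mu_j^2$, so that $K/C\le d\le CK$.
For a vector indexed by $\Sel$, let $\|\cdot\|$ denote its Euclidean norm.

\subsection*{B.1\quad Consistency}

By Lemma~\ref{lem:rep}, the pairs $(U_j,D_j)$ are independent, and
\[
\E U_j=0,\qquad \E D_j=a_j^2\mu_j^2,\qquad \Var U_j+\Var D_j\le C(1+\mu_j^2).
\]
Both $\sum U_j$ and $\sum D_j$ therefore have variance at most $C(p_\lambda+K)=o(d^2)$.
Chebyshev's inequality gives
\begin{equation}\label{eq:lln}
\sum U_j\big/d\pto0,\qquad \sum D_j\big/d\pto1.
\end{equation}
Hence $\bh-\beta=\sum U_j/\sum D_j\pto0$.

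\subsection*{B.2\quad Asymptotic normality with the true residuals}

From here on, Assumption~4 is in force, so that
\[
\delta^2:=\frac{\sum(1+\mu_j^4)}{K^2}\le\frac{p_\lambda}{K^2}+\frac{\max\mu_j^2}{K}\to0.
\]
Put $R_j=(L_j^2+Q_j^2)^{1/2}$, $H=\sum\E R_j^2$, and $s^2=\sum\E U_j^2$.
Lemma~\ref{lem:rep}(ii)--(iii) gives
\[
H\ge\sum(\E L_j)^2=d,\qquad \sum\E R_j^4\le C\sum(1+\mu_j^4)=C\delta^2K^2.
\]
Since $\xi_j$ is centered and independent of $(L_j,Q_j)$, Lemma~\ref{lem:rep}(i) gives
\begin{gather*}
s^2=\sum\bigl(\E L_j^2\,\E\xi_j^2+\E Q_j^2\bigr)\ge(1-\rho^2)H,\\
\E|U_j|^3\le\E R_j^3\;\E(1+|\xi_j|)^3\le C\,\E R_j^3.
\end{gather*}
By the Cauchy--Schwarz inequality, $\sum\E R_j^3\le H^{1/2}(\sum\E R_j^4)^{1/2}$.
Therefore
\begin{equation}\label{eq:lyap}
\ell:=\frac{\sum\E|U_j|^3}{s^3}
\le C\,\frac{(\sum\E R_j^4)^{1/2}}{H}
\le C\,\frac{\delta K}{d}\to0.
\end{equation}

The variables $W_j=U_j/s$ are independent and centered, with $\sum\E W_j^2=1$ and, by \eqref{eq:lyap}, $\sum\E|W_j|^3\to0$.
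Under exactly these conditions, Lyapunov's theorem (Billingsley 1995, Theorem~27.3) gives $\sum W_j\dto N(0,1)$.
Next, split $W_j^2$ according to whether $|W_j|\le1$, and center both parts.
Bounding the first sum in $L^2$ and the second in $L^1$, we obtain
\[
\E\Bigl|\sum W_j^2-1\Bigr|
\le\Bigl(\sum\E W_j^4\mathbf 1_{\{|W_j|\le1\}}\Bigr)^{1/2}
+2\sum\E W_j^2\mathbf 1_{\{|W_j|>1\}}
\le\sqrt\ell+2\ell\to0.
\]
By Slutsky's theorem,
\[
T:=\sum U_j\big/\|U\|\dto N(0,1).
\]

\subsection*{B.3\quad Passing to the estimated residuals}

Lemma~\ref{lem:rep} gives $\E\|D\|^2\le C\sum(1+\mu_j^4)=C\delta^2K^2=o(d^2)$.
With \eqref{eq:lln}, this shows that $\|D\|/|\sum D_j|\pto0$.
The estimated residuals are
\[
\widehat U_j:=N_j-\bh D_j=U_j-\frac{\sum_i U_i}{\sum_i D_i}\,D_j.
\]
By the triangle inequality and $T=O_p(1)$,
\[
\biggl|\frac{\|\widehat U\|}{\|U\|}-1\biggr|\le|T|\,\frac{\|D\|}{|\sum D_j|}\pto0.
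\]
With probability tending to one, $\sum D_j$, $\|U\|$, and $\|\widehat U\|$ are all positive, and then
\begin{equation}\label{eq:stud}
\Vh^{-1/2}(\bh-\beta)=\frac{\sum U_j}{\|\widehat U\|}=T\{1+o_p(1)\}.
\end{equation}
Since $T\dto N(0,1)$, the theorem follows. \qed

\section*{Appendix C.\quad The scale of the third moment in Assumption~3}

This appendix supports the remark in Section~2 and is not used in the proof.
Fix $\lambda$ and $\eta$, and take $\beta=\rho=0$, $\sx=\sy=v=1/p$, and $\gamma_j=p^{-1/2}$.
Let $\alpha_j=p^{-1/2}b_j$, where the $b_j$ are independent, equal to $1$ or $-1$ with probability $1/(2p)$ each, and zero otherwise.
Then $\tau_\alpha=v$ and $\E|\alpha_j|^3\le1$, whereas $\E|\alpha_j/v|^3=\sqrt p$.

Since $\mu_j=\sqrt p$, a union bound shows that all $p$ SNPs are selected with probability tending to one, and we condition on this event.
All other hypotheses of Theorem~\ref{thm:main} hold, and so does Lemma~\ref{lem:rep} apart from the bound on $\E|\xi_j|^3$.
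We have $\xi_j=\varepsilon_j+\sqrt p\,b_j$ and
\[
U_j/p=(\varepsilon_j/\sqrt p+b_j)+e_j\xi_j/p.
\]
The terms $e_j\xi_j/p$ are independent and centered, with total variance $O(1/p)$.
Both their sum and their Euclidean norm are therefore $o_p(1)$.
Also $\sum\varepsilon_j^2/p\pto1$ and $\sum\varepsilon_jb_j/\sqrt p\pto0$.
The Poisson limit theorem now gives
\[
T=\frac{\sum\varepsilon_j/\sqrt p+\sum b_j}{(1+\sum b_j^2)^{1/2}}+o_p(1)
\dto\frac{G+J}{\sqrt{1+P}},
\]
where $P$ is Poisson with mean one, $J$ is a sum of $P$ independent random signs, and $G\sim N(0,1)$ is independent of $(P,J)$.
The fourth moment of this limit is $3-2\E\{P/(1+P)^2\}<3$, so the limit is not $N(0,1)$.
The derivation of \eqref{eq:stud} used only second moments of $\xi_j$ and the tightness of $T$.
Hence the studentized BRIVW estimator has the same nonnormal limit.

\end{document}
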